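\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{definition}[propo]{Definition}
\newtheorem{thm}[propo]{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cmin}{C_{\min}}
\newcommand{\tL}{\widetilde L}
\newcommand{\hG}{\widehat G}
\newcommand{\hH}{\widehat H}

\title{A Short Proof of the Regret Bound for\\ Sparse Linear Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ibrahimi, Javanmard and Van Roy gave a regret bound of $\tilde O(p\sqrt T)$ for an optimistic controller that learns a sparse $p$-dimensional linear quadratic system with the LASSO. We give a short, self-contained proof of this bound and of the sample complexity theorem behind it. The regret analysis reduces to one trace inequality, and the LASSO analysis to a comparison of the objective at two points. One Gaussian tail bound controls the Gram matrix, the state and the cost. We keep the original hypotheses and the original algorithm, apart from stated adjustments to the constants that set its episode lengths. The dependence on the failure probability $\delta$ improves from $\log^{3/2}(1/\delta)$ to $\log(1/\delta)$.
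\end{abstract}

\section{Introduction}

A linear quadratic (LQ) system has a state $x(t)\in\reals^p$, a control $u(t)\in\reals^r$ and a cost $c(t)$, related by
\begin{equation}\label{eq:system}
x(t+1)=A^0x(t)+B^0u(t)+w(t+1),\qquad c(t)=x(t)^\top Qx(t)+u(t)^\top Ru(t).
\end{equation}
The vectors $w(t)$ are independent and standard normal, and $Q,R$ are known positive semidefinite matrices. The pair $(A^0,B^0)$ is controllable and $(A^0,Q^{1/2})$ is observable. An adaptive controller starts at $x(0)=0$ without knowing $\Theta^0=[A^0,B^0]$. If $J_*$ is the optimal average cost, its regret is
\[
R(T)=\sum_{t=0}^T\big(c(t)-J_*\big).
\]

Abbasi-Yadkori and Szepesv\'ari \cite{AS} used optimism in the face of uncertainty to obtain regret $\tilde O(\sqrt T)$, with a constant exponential in the dimension. For sparse $\Theta^0$, Ibrahimi, Javanmard and Van Roy \cite{IJV} obtained $\tilde O(p\sqrt T\log^{3/2}(1/\delta))$ with probability $1-\delta$. Their estimation argument imports a LASSO recovery criterion from \cite{ZY} and follows \cite{BIM} in bounding the eigenvalues of two families of block matrices. Their control argument expands the Bellman equation into three sums. These are handled by a truncated martingale, a count of policy changes and a bound on the accumulated prediction error.

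We know of no later proof of the sparse regret theorem, but both halves have been studied since. On the estimation side, \cite{BM} treats stationary autoregressions, and \cite{FMS} treats controlled systems with a stationary start and added input noise. On the control side, \cite{FTM} extends the Bellman argument to stabilizable systems. The papers \cite{DMMRT,SF} compare each episode with the stationary cost of its controller, as we do. That cost is bounded through robust synthesis in \cite{DMMRT}, and through perturbation theory for the Riccati equation in \cite{MTR,SF}.

Our proof needs no Bellman expansion, Riccati perturbation theory or support recovery. It has three steps.
\begin{enumerate}
\item Pairing the Riccati equation of the estimate with the stationary covariance of the true system bounds the excess cost of an optimistic controller. This is a quantitative version of the fact that an optimistic model with the correct closed loop gives an optimal controller \cite[Lemma 8]{FTM}.
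\item A LASSO candidate with a large error is improved by projecting the error onto the true support and shrinking it. The projection appears in \cite[Section 6]{GB}, where it is combined with the optimality conditions. We only compare two values of the objective.
\item Under a fixed controller, both the cost and the empirical quadratic form in a given direction are squared norms of Gaussian vectors, as in \cite{BIM,BM,SF}. Maurey's sampling argument, in the form of Oliveira's transfer principle \cite[Lemma 5.1]{O}, passes from finitely many directions to all of them.
\end{enumerate}
Apart from the textbook solution of the LQ problem with known dynamics, everything we use is proved here. We also supply a step missing from \cite{IJV}, where the learning theorem is proved for a trajectory started at zero and then applied to episodes that start elsewhere.

\medskip\noindent{\bf Notation:}
Let $q=p+r$. We write $M_j$ for the $j$th row of a matrix, $M_{SS'}$ for a submatrix, $\|M\|_F$ for the Frobenius norm and $\|M\|_\infty$ for the largest $\ell_1$ norm of a row. A norm without a subscript is the Euclidean or spectral norm. A matrix is $k$-sparse if each row has at most $k$ nonzero entries. Set $d(\Theta,\Theta')=\max_u\|\Theta_u-\Theta'_u\|$, and $\tL=[I,-L^\top]^\top$ for $L\in\reals^{r\times p}$. Throughout, $0<\delta<1$.

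\section{Algorithm}

The algorithm is that of \cite{IJV}. In episode $i\ge0$, which occupies the times $\tau_i\le t<\tau_{i+1}$, it applies a fixed regulator $u(t)=-L^{(i)}x(t)$. Its parameters $\epsilon,k,\ell,\rho,\Cmin,\alpha$ are explained in Section~\ref{sec:results}. They enter through
\begin{align}
N(\varepsilon,\delta)&=\frac{4000\,k^2\ell^2}{\alpha^2(1-\rho)\Cmin^2}\Big(\frac1{\varepsilon^2}+\frac{k}{(1-\rho)^2}\Big)\log\frac{4kq}{\delta},\label{eq:N}\\
\lambda(n,\delta)&=\frac{6\ell}{\alpha}\sqrt{\frac{\log(4q/\delta)}{n(1-\rho)}}.\label{eq:lambda}
\end{align}

\noindent{\bf Constructing the confidence set:}
Given $n$ consecutive transitions under a regulator $L$, the LASSO estimates row $u$ of $\Theta^0$ by any minimizer over $\theta\in\reals^q$ of
\begin{equation}\label{eq:lasso}
\frac1{2n}\sum_t\big(x_u(t+1)-\theta^\top\tL x(t)\big)^2+\lambda\|\theta\|_1 .
\end{equation}
Put $\delta_i=e^{-i}\delta$. For $i\ge1$, let $\widehat\Theta^{(i)}$ be the estimate computed from episode $i-1$ with $\lambda=\lambda(\tau_i-\tau_{i-1},\delta_i)$, and let
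\[
\Omega^{(i)}=\{\Theta:\ d(\Theta,\widehat\Theta^{(i)})\le2^{-i}\epsilon\}.
\]

\noindent{\bf Design of the controller:}
For $\Theta=[A,B]$, let $J(\Theta)$ be the optimal average cost, $L=L(\Theta)$ the optimal regulator and $K=K(\Theta)\succeq0$ the solution of the Riccati equation. We use the standard identities \cite{B}
\begin{equation}\label{eq:riccati}
J(\Theta)=\tr K,\qquad K=Q+L^\top RL+(A-BL)^\top K(A-BL).
\end{equation}
For a controllable and observable system, $K$ is as usual the stabilizing solution, so the eigenvalues of $A-BL$ lie in the open unit disc.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\sc Algorithm.}
Let $\Delta\tau_j=\big\lceil4^j\big(1+j/\log(q/\delta)\big)N(\epsilon,\delta)\big\rceil$ for $j\ge0$. Let $\tau_0=0$, and $\tau_i=\sum_{j=0}^i\Delta\tau_j$ for $i\ge1$. Starting from a given $L^{(0)}$, repeat for $i=0,1,2,\dots$
\begin{enumerate}
\item Use $u(t)=-L^{(i)}x(t)$ for $\tau_i\le t<\tau_{i+1}$.
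\item Compute $\widehat\Theta^{(i+1)}$ and $\Omega^{(i+1)}$.
\item Choose $\widetilde\Theta^{(i+1)}$ minimizing $J$ over $\Omega^{(i+1)}$, and set $L^{(i+1)}=L(\widetilde\Theta^{(i+1)})$.
\end{enumerate}
\end{minipage}}
\end{center}

\noindent{\bf The constants:}
We depart from the table printed in \cite{IJV} in three places. None of them excludes any system.
\begin{enumerate}
\item[(i)] That table has $\alpha^{-1}$ in $\Delta\tau_0$ and no $\alpha$ afterwards, although its analysis invokes the sample size \eqref{eq:N}. We use \eqref{eq:N}. With the printed powers, letting $\alpha\to0$ preserves the hypotheses but sends the penalty \eqref{eq:lambda} to infinity and the first estimate to zero.
\item[(ii)] One constant $\ell$ covers both $L^{(0)}$ and the later regulators, since $L^{(0)}$ produces the data for $\Omega^{(1)}$.
\item[(iii)] We normalize $\Cmin\le5k\ell$: a larger value is replaced by $5k\ell$ before the algorithm is run. Lowering $\Cmin$ preserves the hypotheses, and \cite{FMS} similarly takes $\Cmin\le1$. By \eqref{eq:basic} below, this changes nothing when $\rho^2\le4/5$.
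\end{enumerate}

\section{Main Results}\label{sec:results}

For a regulator $L$ whose closed loop $M=\Theta^0\tL$ satisfies $\|M\|<1$, define
\[
\Lambda=\sum_{s\ge0}M^s(M^s)^\top,\qquad H=\tL\Lambda\tL^\top,\qquad J_L=\tr\big((Q+L^\top RL)\Lambda\big).
\]
Thus $\Lambda-M\Lambda M^\top=I$. The matrices $\Lambda$ and $H$ are the stationary covariances of $x$ and $(x,u)$, and $J_L$ is the average cost of $L$ on the true system.

\begin{definition}[\cite{IJV}]
Let $0<\rho,\alpha<1$ and $\Cmin>0$. A regulator $L$ is $(\rho,\Cmin,\alpha)$ identifiable if $\|M\|\le\rho$ and every set $S$ of at most $k$ indices satisfies
\[
\lambda_{\min}(H_{SS})\ge\Cmin,\qquad \|H_{S^cS}H_{SS}^{-1}\|_\infty\le1-\alpha .
\]
\end{definition}

For such a regulator,
\begin{equation}\label{eq:basic}
\Cmin\le H_{11}\le\|\Lambda\|\le\frac1{1-\rho^2}\le\frac1{1-\rho}.
\end{equation}

The first theorem contains \cite[Theorem 3.2]{IJV}, with the same sample size and penalty. It also allows a nonzero initial state and any accuracy $\varepsilon$. It does not use normalization (iii).

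\begin{thm}\label{thm:learning}
Let $\Theta^0$ be $k$-sparse, let $L$ be $(\rho,\Cmin,\alpha)$ identifiable, and let $\ell\ge\max(1,\max_j\|L_j\|)$. Given $\varepsilon>0$, apply $L$ for $n\ge N(\varepsilon,\delta)$ steps from a fixed state with $\|x(0)\|^2\le\alpha n/100$. With probability at least $1-\delta$, every LASSO estimate with $\lambda=\lambda(n,\delta)$ satisfies
\[
d(\widehat\Theta,\Theta^0)\le\max_u\|\widehat\Theta_u-\Theta^0_u\|_1\le\varepsilon .
\]
\end{thm}

The regret bound uses the hypothesis of \cite{IJV} on the set $\mathcal N_\epsilon=\{\Theta:d(\Theta,\Theta^0)\le\epsilon\}$.

\medskip\noindent{\bf Assumption:}
For every $\Theta\in\mathcal N_\epsilon$, the regulator $L(\Theta)$ is $(\rho,\Cmin,\alpha)$ identifiable, $\|L(\Theta)\|\le C$ and $\|K(\Theta)\|\le C$.
\medskip

Let $\ell\ge1$ bound the row norms of $L^{(0)}$ and of these $L(\Theta)$. The algorithm does not use $C$, so we may enlarge it to have $\|Q+L^{(0)\top}RL^{(0)}\|\le C$. We write $a\lesssim b$ if $a\le C'b$ for some $C'$ depending only on $k,\ell,C,\rho,\Cmin,\alpha$.

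\begin{thm}\label{thm:regret}
Let $\Theta^0$ be $k$-sparse, let the Assumption hold, and let $L^{(0)}$ be $(\rho,\Cmin,\alpha)$ identifiable. For each $T\ge1$, with probability at least $1-\delta$, the algorithm satisfies
\begin{equation}\label{eq:regret}
R(T)-R_0\lesssim p\sqrt T\,\log\frac{qT}{\delta},\qquad\text{where}\quad R_0=(J_{L^{(0)}}-J_*)\min(\tau_1,T+1).
\end{equation}
Moreover $R_0\lesssim\epsilon^{-1}p\sqrt{T\log(q/\delta)}$. Hence, with the parameters regarded as constants as in \cite[Theorem 3.3]{IJV},
\[
R(T)\le\tilde O\big(p\sqrt T\log(1/\delta)\big).
\]
\end{thm}

The term $R_0$ is the price of the given initial regulator. The proof in \cite{IJV} treats that regulator as optimistic, meaning $L^{(0)}=L(\Theta)$ for some $\Theta\in\mathcal N_\epsilon$ with $J(\Theta)\le J_*$. In that case \eqref{eq:regret} holds without $R_0$, and the bound does not depend on $\epsilon$. We track $\epsilon$ separately because the Assumption itself forces $\epsilon\le2/\sqrt p$ (Lemma~\ref{lem:radius}).

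\section{Analysis}

\subsection{Proof of Theorem~\ref{thm:learning}}

Put $\kappa=k/\Cmin$ and $y(t)=\tL x(t)$. Fix a row $u$, let $\theta=(\Theta^0_u)^\top$, and define
\[
\hH=\frac1n\sum_{t<n}y(t)y(t)^\top,\qquad \hG=\frac1n\sum_{t<n}y(t)\,w_u(t+1).
\]
Up to an additive constant, the objective \eqref{eq:lasso} at $\theta+\Delta$ is the convex function
\[
f(\Delta)=\tfrac12\Delta^\top\hH\Delta-\hG^\top\Delta+\lambda\|\theta+\Delta\|_1 .
\]
We start with a deterministic statement.

\begin{propo}\label{pro:lasso}
Let $L$ be identifiable, and suppose that
\begin{align}
|b^\top(\hH-H)b|&\le\frac\alpha5\,b^\top Hb+\frac{\alpha}{60\kappa}\|b\|_1^2\qquad\text{for all }b\in\reals^q,\label{eq:H}\\
\|\hG\|_\infty&\le g:=\frac{\alpha\lambda}3\sqrt{1+\alpha/5}.\label{eq:G}
\end{align}
Then every minimizer of $f$ has $\|\Delta\|_1<10\kappa\lambda$.
\end{propo}

\begin{proof}
It suffices to show that no $\Delta$ with $\|\Delta\|_1=10\kappa\lambda$ minimizes $f$ over the $\ell_1$ ball of that radius. Indeed, if a global minimizer lay outside the open ball, the segment joining it to a minimizer over the ball would meet the boundary at such a point, by convexity.

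Take $\Delta$ on the boundary, and a set $S$ of $k$ indices containing the support of $\theta$. Let $\beta=\|\Delta_{S^c}\|_1$. Write $\Delta=a+v$, where
\[
v_{S^c}=\Delta_{S^c},\qquad v_S=-H_{SS}^{-1}H_{SS^c}\Delta_{S^c}.
\]
Then $a$ is supported on $S$ and $(Hv)_S=0$, so
\[
\Delta^\top H\Delta\ge a^\top Ha\ge\|a\|_1^2/\kappa .
\]
Identifiability gives $\|v_S\|_1\le(1-\alpha)\beta$. By the triangle inequality,
\begin{equation}\label{eq:projection}
\|v\|_1\le(2-\alpha)\beta,\qquad \|a\|_1\le\|\Delta\|_1,\qquad \|\theta+a\|_1\le\|\theta+\Delta\|_1-\alpha\beta .
\end{equation}
In particular $\Delta'=(1-\alpha/2)a$ lies in the ball. We show that $f(\Delta')<f(\Delta)$.

For the quadratic part of $f$, \eqref{eq:H} gives
\begin{align*}
\Delta^\top\hH\Delta&\ge(1-\tfrac\alpha5)\,a^\top Ha-\tfrac53\alpha\kappa\lambda^2,\\
\Delta'^\top\hH\Delta'&\le(1-\tfrac\alpha2)^2(1+\tfrac\alpha4)\,a^\top Ha\le(1-\tfrac{11}{16}\alpha)\,a^\top Ha .
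\end{align*}
Since $\Delta-\Delta'=v+\frac\alpha2a$, by \eqref{eq:G} and \eqref{eq:projection} the other two terms contribute to $f(\Delta)-f(\Delta')$ at least
\[
\big(\alpha\lambda-(2-\alpha)g\big)\beta-\tfrac\alpha2(\lambda+g)\|a\|_1\ \ge\ \tfrac13\alpha\lambda\beta-0.7\,\alpha\lambda\|a\|_1 .
\]
Write $\|a\|_1=z\kappa\lambda$, so that $2\beta\ge\|v\|_1\ge(10-z)\kappa\lambda$. Adding the estimates,
\[
\frac{f(\Delta)-f(\Delta')}{\alpha\kappa\lambda^2}\ \ge\ 0.24z^2-\frac56+\frac{10-z}6-0.7z\ =\ 0.24z^2-\frac{13}{15}z+\frac56 .
\]
This is positive for every $z$, because $(13/15)^2<0.8$.
\end{proof}

The next two lemmas are proved in the Appendix and serve both theorems. The first is a standard chi-square bound (compare \cite[Lemma 1]{LM}) that allows a nonzero mean.

\begin{lemma}\label{lem:gauss}
Let $Z$ be Gaussian with mean $\mu$ and covariance $\Sigma$. Suppose $\|\Sigma\|\le\sigma^2$ and $\tr\Sigma+2\|\mu\|^2\le V$. For $\gamma>0$, with probability at least $1-2e^{-\gamma}$,
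\[
\big|\,\|Z\|^2-\E\|Z\|^2\big|\le2\sqrt{V\sigma^2\gamma}+2\sigma^2\gamma .
\]
\end{lemma}

\begin{lemma}\label{lem:path}
Let $x(t+1)=Mx(t)+w(t+1)$, with $\|M\|\le\rho$ and $x(0)$ fixed. For a matrix $F$ with $p$ columns, put
\[
\phi=\tr(F\Lambda F^\top),\qquad \psi=\sum_{s\ge0}\|FM^s\|^2,\qquad \omega=\frac{1+\rho}{1-\rho}.
\]
Then the mean and covariance of the Gaussian vector $Z=(Fx(t))_{0\le t<n}$ satisfy
\[
\|\mu\|^2\le\psi\|x(0)\|^2,\qquad \|\Sigma\|\le\omega\psi,\qquad (n-\omega)\phi\le\tr\Sigma\le n\phi .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Let $h=\ell^2/(1-\rho)$ and $\Gamma=\log(4q/\delta)$, so that $\alpha\lambda=6\sqrt{h\Gamma/n}$. By \eqref{eq:basic} we have $H_{jj}\le h$, $\kappa h\ge1$ and $\Cmin(1-\rho)^2\le1/\omega$. The two terms of \eqref{eq:N} therefore give, respectively,
\begin{equation}\label{eq:n}
10\kappa\lambda\le\varepsilon,\qquad \kappa h\omega\Gamma\le\alpha^2n/4000 .
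\end{equation}
By Proposition~\ref{pro:lasso}, it remains to verify \eqref{eq:H}, and \eqref{eq:G} for every row.

\emph{Condition \eqref{eq:H}.} Let $m=\lfloor26\kappa h\rfloor$, so that $m-1\ge24\kappa h$. For fixed $b$, take $F=b^\top\tL$ in Lemma~\ref{lem:path}. Then $\|Z\|^2=n\,b^\top\hH b$ and $\phi=\psi=b^\top Hb$. Both $\omega$ and $\|x(0)\|^2$ are at most $\alpha n/100$, so $|\E\|Z\|^2-n\phi|\le0.01\,\alpha n\phi$. Apply Lemma~\ref{lem:gauss} with $V=1.02\,n\phi$, $\sigma^2=\omega\phi$ and $\gamma=m\Gamma$. By \eqref{eq:n}, $\sigma^2\gamma\le0.0065\,\alpha^2n\phi$. Hence, with probability at least $1-2e^{-m\Gamma}$,
\begin{equation}\label{eq:fixed}
|b^\top(\hH-H)b|\le(0.01+0.163+0.013)\,\alpha\phi\le\tfrac\alpha5\,b^\top Hb .
\end{equation}
There are at most $(2q)^m$ sums of $m$ signed coordinate vectors $\pm e_j$, repetitions allowed. So \eqref{eq:fixed} holds for all these sums, except with probability $2(\delta/2)^m\le\delta/2$.

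On this event, each of the two matrices $E=\frac\alpha5H\pm(\hH-H)$ has a nonnegative quadratic form on these sums. The choice $b=me_j$ also gives
\[
E_{jj}\le2\alpha h/5,\qquad \hH_{jj}\le h':=(1+\alpha/5)h .
\]
Now let $\|b\|_1=1$. Let $\xi$ be a sum of $m$ independent vectors, each equal to $\operatorname{sign}(b_j)e_j$ with probability $|b_j|$. Averaging over $\xi$ alone,
\[
0\le\E_\xi\,\xi^\top E\xi\le m\cdot\tfrac25\alpha h+m(m-1)\,b^\top Eb .
\]
Thus $b^\top Eb\ge-\alpha/(60\kappa)$, and \eqref{eq:H} follows by scaling.

\emph{Condition \eqref{eq:G}.} Since $w_u(t+1)$ is standard normal given the past, successive conditioning gives $\E\exp(sn\hG_j-s^2n\hH_{jj}/2)=1$ for every real $s$. Markov's inequality with $s=\pm g/h'$ yields
\[
\mathbb P\big(|\hG_j|>g,\ \hH_{jj}\le h'\big)\le2e^{-ng^2/(2h')}=2e^{-2\Gamma}.
\]
The sum over the $pq$ pairs $(u,j)$ is at most $\delta/8$. The total failure probability is at most $\delta/2+\delta/8<\delta$.
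\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\subsubsection{Cost decomposition}

Let $T_i$ be the number of times $t\le T$ in episode $i$, and let $W_i$ be the sum of $c(t)-J_{L^{(i)}}$ over those times. Then
\begin{equation}\label{eq:decomposition}
R(T)=\sum_{i\ge0}T_i\,(J_{L^{(i)}}-J_*)+\sum_{i\ge0}W_i .
\end{equation}
To bound the first sum, take $\Theta\in\mathcal N_\epsilon$. Write $L=L(\Theta)$, $K=K(\Theta)$, $M=\Theta^0\tL$ and $D=(\Theta^0-\Theta)\tL$. By \eqref{eq:riccati} and $D^\top KD\succeq0$,
\[
Q+L^\top RL=K-(M-D)^\top K(M-D)\preceq K-M^\top KM+M^\top KD+D^\top KM .
\]
Multiply by $\Lambda$ and take traces. Since $\Lambda-M\Lambda M^\top=I$,
\begin{equation}\label{eq:trace}
J_L\le\tr K+2\tr(\Lambda M^\top KD)\le J(\Theta)+\frac{2C(1+C)}{1-\rho}\,p\,d(\Theta,\Theta^0).
\end{equation}
The last step is the Cauchy--Schwarz inequality, with $\|\Lambda M^\top K\|_F\le\sqrt p\,C/(1-\rho)$ and $\|D\|_F\le\sqrt p\,(1+C)\,d(\Theta,\Theta^0)$.

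\subsubsection{Good events}

Let $\Gamma_i=\log(4kq/\delta_i)=\log(4kq/\delta)+i$. For $i\ge1$, let $\mathcal E_i$ be the event that
\[
\text{(a) }\ \Theta^0\in\Omega^{(i)},\qquad
\text{(b) }\ \|x(\tau_i)\|^2\le\frac{5p\,\Gamma_i}{1-\rho},\qquad
\text{(c) }\ W_{i-1}\le C_1\,p\sqrt{T_{i-1}}\,\Gamma_i .
\]
Here $C_1\lesssim1$ is a sufficiently large constant. The event $\mathcal E_i$ is determined by the trajectory up to time $\tau_i$. Part (a) and the choice of $\widetilde\Theta^{(i)}$ imply
\begin{equation}\label{eq:optimism}
d(\widetilde\Theta^{(i)},\Theta^0)\le2^{1-i}\epsilon\le\epsilon,\qquad J(\widetilde\Theta^{(i)})\le J_* .
\end{equation}

\subsubsection{Technical lemmas}

The first lemma ensures that each episode is long compared with the squared norm of the state it inherits. Both lemmas are proved in the Appendix.

\begin{lemma}\label{lem:radius}
The Assumption implies $\epsilon\le2/\sqrt p$.
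\end{lemma}

\begin{lemma}\label{lem:events}
With probability at least $1-\delta$, all the events $\mathcal E_i$ hold.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Since $\epsilon\le2$, the episode lengths satisfy
\begin{equation}\label{eq:length}
T_i\le\tau_{i+1}-\tau_i\lesssim4^i\epsilon^{-2}\,\Gamma_{i+1}.
\end{equation}
Suppose that all $\mathcal E_i$ hold. For $i\ge1$, inequalities \eqref{eq:trace}, \eqref{eq:optimism} and \eqref{eq:length} give
\[
T_i\,(J_{L^{(i)}}-J_*)\lesssim p\,2^{-i}\epsilon\,T_i\lesssim p\sqrt{T_i\,\Gamma_{i+1}} .
\]
The same bound holds for $i=0$ if $L^{(0)}$ is optimistic. Inserting this and (c) into \eqref{eq:decomposition},
\[
R(T)-R_0\lesssim p\sum_{i\ge0}\sqrt{T_i}\,\Gamma_{i+1}.
\]
Each episode is at least twice as long as the one before. Hence $\sum_i\sqrt{T_i}\lesssim\sqrt T$, and $\Gamma_{i+1}\lesssim\log(qT/\delta)$ whenever $T_i>0$. This proves \eqref{eq:regret}. The bound on $R_0$ follows from $J_{L^{(0)}}\le Cp/(1-\rho)$, $T_0\le\sqrt{\tau_1(T+1)}$ and \eqref{eq:length}.
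\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} Y.~Abbasi-Yadkori and C.~Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. In \emph{COLT}, pages 1--26, 2011.

\bibitem{BM} S.~Basu and G.~Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Annals of Statistics}, 43(4):1535--1567, 2015.

\bibitem{BIM} J.~Bento, M.~Ibrahimi, and A.~Montanari. Learning networks of stochastic differential equations. In \emph{NIPS}, pages 172--180, 2010.

\bibitem{B} D.~P. Bertsekas. \emph{Dynamic Programming and Optimal Control}. Athena Scientific, 3rd edition, 2007.

\bibitem{DMMRT} S.~Dean, H.~Mania, N.~Matni, B.~Recht, and S.~Tu. Regret bounds for robust adaptive control of the linear quadratic regulator. In \emph{NeurIPS}, 2018. arXiv:1805.09388.

\bibitem{FTM} M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis. Optimism-based adaptive regulation of linear-quadratic systems. arXiv:1711.07230, 2017.

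\bibitem{FMS} S.~Fattahi, N.~Matni, and S.~Sojoudi. Learning sparse dynamical systems from a single sample trajectory. arXiv:1904.09396, 2019.

\bibitem{IJV} M.~Ibrahimi, A.~Javanmard, and B.~Van~Roy. Efficient reinforcement learning for high dimensional linear quadratic systems. In \emph{NIPS}, 2012. arXiv:1303.5984.

\bibitem{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28(5):1302--1338, 2000.

\bibitem{MTR} H.~Mania, S.~Tu, and B.~Recht. Certainty equivalence is efficient for linear quadratic control. In \emph{NeurIPS}, 2019. arXiv:1902.07826.

\bibitem{O} R.~I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

\bibitem{SF} M.~Simchowitz and D.~J. Foster. Naive exploration is optimal for online LQR. In \emph{ICML}, pages 8937--8948, 2020. arXiv:2001.09576.

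\bibitem{GB} S.~van~de Geer and P.~B\"uhlmann. On the conditions used to prove oracle results for the Lasso. \emph{Electronic Journal of Statistics}, 3:1360--1392, 2009. arXiv:0910.0722.

\bibitem{ZY} P.~Zhao and B.~Yu. On model selection consistency of Lasso. \emph{Journal of Machine Learning Research}, 7:2541--2563, 2006.

\end{thebibliography}

\appendix
\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{lem:gauss}}

We may assume $\sigma,V>0$, since otherwise $Z$ is constant. After a rotation, the coordinates of $Z$ are independent, with means $\mu_j$ and variances $\nu_j\le\sigma^2$. For $2|s|\sigma^2<1$,
\[
\log\E\, e^{s(\|Z\|^2-\E\|Z\|^2)}
=\sum_j\Big(-\frac12\log(1-2s\nu_j)-s\nu_j+\frac{2s^2\nu_j\mu_j^2}{1-2s\nu_j}\Big)
\le\frac{s^2\sigma^2V}{1-2|s|\sigma^2}.
\]
Here we used $-\log(1-x)-x\le x^2/(2-2|x|)$ for $|x|<1$. Markov's inequality with $s=\pm\sqrt\gamma/(\sigma\sqrt V+2\sigma^2\sqrt\gamma)$ bounds each tail by $e^{-\gamma}$. \qed

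\subsection{Proof of Lemma~\ref{lem:path}}

We have $Fx(t)=FM^tx(0)+\sum_{s<t}FM^sw(t-s)$, which gives the bound on $\mu$. The covariance of $Fx(t)$ has trace $\sum_{s<t}\|FM^s\|_F^2$, and this lies between $(1-\rho^{2t})\phi$ and $\phi$. Summing over $t$ gives the bounds on $\tr\Sigma$.

The linear map from the noise to $Z-\mu$ is a sum over $s$ of a delay by $s$ steps followed by $FM^s$. Its norm is therefore at most $\sum_sa_s$, where $a_s=\|FM^s\|$. Since $a_{s+j}\le\rho^ja_s$,
\[
\|\Sigma\|\le\Big(\sum_sa_s\Big)^2\le\sum_sa_s^2\Big(1+2\sum_{j\ge1}\rho^j\Big)=\omega\psi ,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:radius}}

Let $\zeta=p^{-1/2}(1,\dots,1)^\top$ and $0<s\le\epsilon\sqrt p$. Then $\Theta=[A^0+s\zeta\zeta^\top,B^0]$ lies in $\mathcal N_\epsilon$. Controllability and observability are polynomial rank conditions that hold at $s=0$, so they hold for all but finitely many $s$. Fix such an $s$.

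The matrix $M=A^0-B^0L(\Theta)$ has $\|M\|<1$ by the Assumption. The matrix $M+s\zeta\zeta^\top$ is stable, because it is the optimal closed loop of $\Theta$. Every stable real matrix $X$ has $\det(I-X)>0$. So, with $v=(I-M)^{-1}\zeta$,
\[
0<\frac{\det(I-M-s\zeta\zeta^\top)}{\det(I-M)}=1-s\,\zeta^\top v .
\]
Also $\|v-\zeta\|=\|Mv\|\le\|v\|$, which gives $\zeta^\top v\ge1/2$. Hence $s<2$. Let $s$ approach $\epsilon\sqrt p$. \qed

\subsection{Proof of Lemma~\ref{lem:events}}

Let $\mathcal E_0$ be the whole space. Fix $i\ge0$ and condition on a trajectory up to time $\tau_i$ for which $\mathcal E_i$ holds. Then $L=L^{(i)}$ and $x(\tau_i)$ are fixed, and the future noise is still independent and standard normal. The regulator $L$ is identifiable, its rows have norm at most $\ell$, and $\|Q+L^\top RL\|\le C$. For $i=0$ this is assumed. For $i\ge1$ it follows from \eqref{eq:optimism}, the Assumption and \eqref{eq:riccati}.

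The length $n$ of episode $i$ satisfies
\[
n\ge\Delta\tau_{i+1}\ge4^{i+1}N(\epsilon,\delta_{i+1})\ge N(2^{-i-1}\epsilon,\delta_{i+1}).
\]
Write $\gamma=\Gamma_{i+1}$, so that $\gamma\ge2$ and $2e^{-\gamma}\le\delta_{i+1}/4$. We check the three parts of $\mathcal E_{i+1}$.

(a) If $i=0$, the episode starts at zero. If $i\ge1$, then $\Cmin\le5k\ell$ and Lemma~\ref{lem:radius} give
\[
\frac{\alpha n}{100}\ge\frac{640\,k^2\ell^2\,\gamma}{\Cmin^2\,\epsilon^2(1-\rho)}\ge\frac{6.4\,p\,\gamma}{1-\rho}\ge\|x(\tau_i)\|^2 .
\]
So Theorem~\ref{thm:learning} applies, and (a) fails with probability at most $\delta_{i+1}$.

(b) The vector $x(\tau_{i+1})$ is Gaussian with covariance at most $\Lambda$. Its mean has squared norm at most $\rho^{2n}n/100\le1/(100(1-\rho))$. Apply Lemma~\ref{lem:gauss} with $\sigma^2=1/(1-\rho)$ and $V=2p/(1-\rho)$. Except with probability $\delta_{i+1}/4$,
\[
\|x(\tau_{i+1})\|^2\le2V+3\sigma^2\gamma=\frac{4p+3\gamma}{1-\rho}\le\frac{5p\,\gamma}{1-\rho}.
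\]

(c) This is trivial if $T_i=0$. Otherwise apply Lemma~\ref{lem:path} to the first $T_i$ steps of the episode, with $F=(Q+L^\top RL)^{1/2}$. Then $\|Z\|^2$ is the cost of those steps, $\phi=J_L\lesssim p$, $\psi\lesssim1$ and $\|\mu\|^2\lesssim p\gamma$. Since $\E\|Z\|^2\le T_iJ_L+\|\mu\|^2$, Lemma~\ref{lem:gauss} shows that, except with probability $\delta_{i+1}/4$,
\[
W_i\lesssim p\gamma+\sqrt{p(T_i+\gamma)\gamma}\lesssim p\sqrt{T_i}\,\gamma .
\]
We take $C_1$ to be the implied constant.

Thus $\mathbb P(\mathcal E_i\setminus\mathcal E_{i+1})\le\frac32\delta_{i+1}$ for every $i\ge0$. The probability that some $\mathcal E_i$ fails is at most $\frac32\delta\sum_{i\ge1}e^{-i}<\delta$. \qed

\end{document}
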